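# Exact Local Simulation for Online Estimation of Dynamic Logit Models: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a dynamic program must be examined to process one observation of a dynamic discrete choice model. We consider infinite-horizon models with finitely many alternatives, logit shocks, flow utility in $[0,U]$, and transitions that can be simulated. For every discount factor $\beta<1$, we draw the agent's optimal choice exactly, with an expected number of model queries bounded independently of the state space. With i.i.d. data and standard smoothness and identification conditions, this gives a one-pass, $\sqrt T$-asymptotically normal estimator whose expected number of queries per observation does not grow with $T$.

We also bound the price of this generality. Let $H=1/(1-\beta)$ and $M=UH$. For binary choice, large $H$, and $2\le M\le H$, the optimal worst-case cost of an exact draw lies between $H^{c(M/\log M+\log\log H)}$ and $H^{C(M+\log\log H)}$. The lower bound also applies, per observation and in the worst case, to estimation at the precision of maximum likelihood.

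## 1 Introduction

The dynamic logit model of Rust (1987) is the standard framework for estimating the preferences of forward-looking agents. Its likelihood depends on the solution of a Bellman equation. The nested fixed point algorithm computes that solution at every state and every trial parameter, so the size of the state space limits the models that can be estimated.

For static demand, Lu, Seo, Shin, and Zhang (2026) remove a similar bottleneck. Their stochastic nested fixed point (SNFP) algorithm solves the inner problem of one market, updates the parameter, and moves on. Its averaged iterate has the limit distribution of the full-sample estimator. They close by proposing an extension to dynamic discrete choice, in which each update would solve the dynamic program only locally.

That extension faces a new obstacle. Share equations separate across markets, but Bellman equations do not separate across states. The choice probability at one state depends on an infinite nest of expectations and nonlinear maps. Truncating the nest creates a bias, and making the bias $o(T^{-1/2})$ by sparse sampling (Kearns, Mansour, and Ng, 2002) has a cost bound that grows faster than any power of $T$.

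This paper shows that the extension is nevertheless possible. We give a short recursive procedure that returns an **exact** draw from the optimal choice probabilities without computing a value function. It raises utility continuously from zero to its true level and revises a tentative choice at Poisson times along the way. Each revision consults only agents with smaller utility scales, and this makes the recursion terminate for every $\beta<1$.

Exact choices give a bounded, unbiased score. An online estimator using $R$ simulated scores per observation then has the maximum likelihood variance plus a term proportional to $1/R$. Unlike in SNFP, $R$ need not grow with $T$. Exact choices also give the value of a state to accuracy $\epsilon$ with $O(\epsilon^{-2})$ expected queries.

The remaining question is how the cost depends on patience. Let $H=1/(1-\beta)$ be the effective horizon, and let $M=UH$ be the range of lifetime utility in units of the logit shock. For binary choice, large $H$, and $2\le M\le H$, we prove that

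$$
H^{c(M/\log M+\log\log H)}\;\le\;\text{optimal worst-case expected queries per draw}\;\le\;H^{C(M+\log\log H)}. \tag{1}
$$

For fixed $M$ the answer is $H^{\Theta(\log\log H)}$, so no general method is polynomial in the horizon even when lifetime stakes are bounded. For fixed $U\le1$ it lies between $e^{\Omega(H)}$ and $e^{O(H\log H)}$. The lower bound is not a consequence of insisting on exactness. It also constrains biased, offline estimators that share computation across observations.

### Related Literature

The paper connects two literatures. The first concerns estimation with large state spaces. Hotz, Miller, Sanders, and Smith (1994) simulate forward from estimated choice probabilities, and Aguirregabiria and Mira (2002) iterate on them. Recent contributions include Oguz and Bray (2026) and van der Laan, Bibaut, and Kallus (2026). We also simulate forward, but from the model's own policy, without estimated choice probabilities or function approximation. Rust (1997) breaks the curse of dimensionality under conditions on the transition density, which Bray (2022) shows to be restrictive. We impose no such conditions.

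The second concerns planning from a simulator. The closest work is Grill, Domingues, Ménard, Munos, and Valko (2019), who estimate the same value function with $\tilde O(\epsilon^{-4})$ queries, independently of the state space. Beck, Jentzen, Kleinberg, and Kruse (2023) and Meunier, Reisinger, and Zhang (2025) obtain polynomial rates by multilevel methods. These procedures are approximate. Syed and Wang (2023) construct unbiased estimators for nested expectations of fixed finite depth. We obtain exactness at infinite depth and the optimal exponent two.

Several ingredients are borrowed. The link between a logit homotopy and replicator dynamics appears in Turocy (2005). Representing a nonlinear evolution by a random tree goes back to Wild (1951) and McKean (1966), and Poisson thinning is standard in exact simulation (Beskos and Roberts, 2005). We use the Bernoulli factory of Huber (2016) and a variant of the exponential race of Dughmi, Hartline, Kleinberg, and Niazadeh (2021). Local quadratic convergence of logit policy iteration is known (Cen, Cheng, Chen, Wei, and Chi, 2022); we need a global bound free of $\beta$. Our lower bound combines a Gaussian construction with the hidden-leaf example of Kearns et al. (2002) and the query-simulation idea of Gavinsky, Lee, Santha, and Sanyal (2019).

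Section 2 describes the model, Section 3 the algorithm, and Section 4 the results. Section 5 concludes. All proofs are in the appendices.

## 2 Dynamic Discrete Choice Model and the Likelihood Score

### 2.1 Setup

An agent in state $x$, an element of a standard Borel space, chooses one of $J\ge2$ alternatives. Alternative $a$ yields $u(x,a)\in[0,U]$ plus an independent type I extreme value shock. The next state is drawn from $P(\cdot\mid x,a)$. For $q\in\mathbb R^J$, write

$$
L(q)=\log\Big(\frac1J\sum_a e^{q_a}\Big),\qquad \sigma_a(q)=\frac{e^{q_a}}{\sum_b e^{q_b}} .
$$

With $Pf(x,a)=\int f\,dP(\cdot\mid x,a)$, the Bellman equation and the choice probabilities are

$$
Q=u+\beta PV,\qquad V(x)=L(Q(x,\cdot)),\qquad \pi(\cdot\mid x)=\sigma(Q(x,\cdot)).
$$

The factor $1/J$ shifts the usual value function by a constant and ensures $0\le V,Q\le M$.

A *query* at $(x,a)$ returns $u(x,a)$ and a fresh draw from $P(\cdot\mid x,a)$. An algorithm knows $J$, $\beta$, and $U$, and otherwise learns about the model through queries. Its *cost* is the expected number of queries. Real arithmetic and auxiliary random numbers are not counted.

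A *rollout* from $(x_0,a_0)$ under a policy draws $N$ with $\mathbb P(N=n)=(1-\beta)\beta^n$, $n\ge0$, and simulates $N$ further states and choices. Thus $E[N+1]=H$, and for bounded $f$,

$$
H\,E f(x_N,a_N)=E\sum_{i\ge0}\beta^if(x_i,a_i). \tag{2}
$$

A rollout from a state $x_0$ first draws $a_0$ from the policy.

### 2.2 The Score

Suppose utility depends on $\theta\in\Theta\subset\mathbb R^d$, while $P$ and $\beta$ do not. A query now specifies $\theta$ and also returns $\nabla_\theta u_\theta(x,a)$. The score is

$$
\psi(x,a;\theta)=\nabla_\theta Q_\theta(x,a)-\sum_b\pi_\theta(b\mid x)\nabla_\theta Q_\theta(x,b).
$$

Differentiating the Bellman equation shows that $\nabla_\theta Q_\theta$ is the expected discounted sum of $\nabla_\theta u_\theta$ under $\pi_\theta$. Take independent rollouts under $\pi_\theta$, one from $(x,a)$ and one, marked by primes, from $x$. By (2),

$$
\hat\psi(x,a;\theta)=H\{\nabla_\theta u_\theta(x_N,a_N)-\nabla_\theta u_\theta(x'_{N'},a'_{N'})\} \tag{3}
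$$

is unbiased for the score. It therefore suffices to draw from $\pi_\theta$.

## 3 The Local Simulation Algorithm

We state the sampler for a reference policy $\rho$ and a randomized penalty $\hat c(x,a)\in[0,w]$. For the model of Section 2, take $\rho$ uniform, $\hat c=U-u$, and $w=U$, and call $\mathrm{Draw}(x,1)$. Every call uses fresh randomness.

> **Algorithm 1.** $\mathrm{Draw}(x,\lambda)$, for $\lambda\in[0,1]$.
>
> 1. Draw $a\sim\rho(\cdot\mid x)$.
> 2. Generate a Poisson process of rate $wH$ on $(0,\lambda)$. At each of its points $s$, in increasing order:
>    - Run a rollout from $(x,a)$, making each later choice by $\mathrm{Draw}(\cdot,s)$.
>    - With probability $\hat c(x_N,a_N)/w$, replace $a$ by $\mathrm{Draw}(x,s)$.
> 3. Return $a$.

As in SNFP, estimation has a pilot phase and an online phase.

**Pilot.** Let $K=\lfloor T^{1/6}\rfloor$ and $T_0=K^2$. Take a grid of $K$ points that becomes dense in $\Theta$, and assign $K$ of the first $T_0$ observations to each point. For an observation $(x_t,a_t)$ assigned to $\theta$, draw $a',a''$ independently from $\pi_\theta(\cdot\mid x_t)$ and record the loss $\mathbf 1\{a'=a''\}-2\cdot\mathbf 1\{a'=a_t\}$. Let $\theta_{T_0}$ be the grid point with the smallest average loss.

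**Online phase.** For $t>T_0$, let $\hat\psi_t$ average $R$ independent copies of (3) at $(x_t,a_t;\theta_{t-1})$. With $\gamma_t=\gamma_0t^{-\alpha}$, $\gamma_0>0$, and $\alpha\in(1/2,1)$, set

$$
\theta_t=\Pi_\Theta\{\theta_{t-1}+\gamma_t\hat\psi_t\},\qquad \bar\theta_T=\frac1{T-T_0}\sum_{t=T_0+1}^T\theta_t ,
$$

where $\Pi_\Theta$ is Euclidean projection. Each observation is used once, and nothing indexed by states is carried between observations.

## 4 Complexity and Asymptotic Theory

### 4.1 The Cost of Exact Simulation

**Theorem 1 (Exact simulation).** *In every model of Section 2.1 and at every state $x$, Algorithm 1 terminates almost surely and returns a draw from $\pi(\cdot\mid x)$. Its cost is at most $e^{MH}-1$.*

For patient agents, a better reference policy gives a much smaller bound. We obtain one by simulating finitely many steps of policy iteration exactly.

**Theorem 2 (Dependence on the horizon).** *There is an absolute constant $C$ such that, for $H\ge3$ and $M\ge2$, an exact draw from $\pi(\cdot\mid x)$ can be generated at cost at most $(JHM)^{C(M+\log\log H)}$.*

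Write $\mathcal C$ for the cost bound of whichever sampler is used.

**Corollary 1 (Values).** *There is an unbiased estimator of $V(x)$ with values in $[0,M]$ and cost at most $H(1+\mathcal C)$. The average of $\lceil M^2\log(2/\delta)/(2\epsilon^2)\rceil$ copies is within $\epsilon$ of $V(x)$ with probability at least $1-\delta$.*

The order $\epsilon^{-2}$ cannot be improved, since estimating the mean of a coin is a special case.

### 4.2 Large-Sample Properties of the Online Estimator

**Assumption 1 (Sampling).** The pairs $(x_t,a_t)$ are i.i.d., with $a_t\sim\pi_{\theta^*}(\cdot\mid x_t)$.

**Assumption 2 (Smoothness).** $\Theta$ is compact and convex, $\theta^*$ is interior, and $0\le u_\theta\le U$ on $\Theta$. The map $\theta\mapsto u_\theta$ is three times continuously differentiable in the supremum norm on a neighborhood of $\Theta$.

**Assumption 3 (Identification).** $E\|\pi_\theta(\cdot\mid x_t)-\pi_{\theta^*}(\cdot\mid x_t)\|^2>0$ for $\theta\ne\theta^*$, and $\mathcal I=\mathrm{Var}[\psi(x_t,a_t;\theta^*)]$ is nonsingular.

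These conditions place no restriction on the dimension of the state or on smoothness in the state. They also require no global drift condition on the mean score. Let $\Lambda=E[\mathrm{Var}\{\hat\psi(x_t,a_t;\theta^*)\mid x_t,a_t\}]$.

**Theorem 3 (Asymptotic normality).** *Under Assumptions 1–3, for every fixed $R\ge1$, the cost per observation is at most $2RH(1+\mathcal C)$, and*

$$
\sqrt T(\bar\theta_T-\theta^*)\xrightarrow{d}N\big(0,\ \mathcal I^{-1}+R^{-1}\mathcal I^{-1}\Lambda\mathcal I^{-1}\big).
$$

*If $R\to\infty$ at any rate, the limit is $N(0,\mathcal I^{-1})$.*

### 4.3 Lower Bounds

**Theorem 4 (The price of local solution).** *There are absolute constants $c,H_0>0$ with the following property. Let $J=2$, $H\ge H_0$, and $2\le M\le H$, and put*

$$
\mathcal K=H^{c(M/\log M+\log\log H)} .
$$

*(i) Every algorithm that draws exactly from $\pi(\cdot\mid x)$ in all finite models has cost at least $\mathcal K$ in one of them.*

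*(ii) Fix $k>0$ and let $T$ be sufficiently large. For every estimator that uses $T$ observations and has cost at most $kT$ in all finite models, there is a finite model satisfying Assumptions 1–3, with scalar $\theta$ and $\mathcal I\ge1/20$, in which*

$$
\mathbb P\Big(\sqrt T\,|\hat\theta-\theta^*|\ge\sqrt{\mathcal K/k}\Big)\ge\frac14 .
$$

*Both parts hold even if the transitions are known and any state may be queried.*

Theorem 2 and part (i) give (1). By part (ii), keeping the error within a fixed multiple of $T^{-1/2}$ across models requires order $\mathcal K$ queries per observation. The hard model depends on $T$, as it must, because a fixed finite model can be read once and for all.

## 5 Conclusion

The online approach of Lu et al. (2026) extends to bounded dynamic logit models on arbitrary state spaces, with no simulation bias and a constant expected number of queries per observation. That constant is very large for patient agents, and we make no claim of practical speed in that case. Theorem 4 shows that a method polynomial in the horizon must use further structure. The exponents in (1) agree up to constants when $M=O(\log\log H)$. In general they differ by at most a factor of order $\log M$, and we have not closed this gap.

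# Appendix

## A Notation and Preliminary Lemmas

For a policy $\rho$, write $(\rho\cdot f)(x)=\sum_a\rho(a\mid x)f(x,a)$. A *routine for* a quantity is a randomized procedure whose output has that quantity as its mean.

Costs multiply under composition. If a procedure makes at most $k$ calls in expectation, each of cost at most $s$ for every input, then these calls cost at most $ks$ in total. This holds because the decision to make a call, and its input, are determined before its randomness is drawn.

The Bellman maps below are smooth on the Banach space of bounded measurable functions, and their derivatives in $Q$ have norm at most $\beta$. By the implicit function theorem, their fixed points are as smooth in a parameter as the utility is.

**Lemma 1 (Branching sampler).** *Let $\hat c\in[0,w]$ be a routine for $c(x,a)$. Let $Q_\lambda$ solve*

$$
Q_\lambda=-\lambda c+\beta P\log(\rho\cdot e^{Q_\lambda}),
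$$

*and let $\pi_\lambda\propto\rho e^{Q_\lambda}$. Then $\mathrm{Draw}(x,\lambda)$ has law $\pi_\lambda(\cdot\mid x)$. In expectation it uses at most $e^{wH^2}$ draws from $\rho$, and at most $e^{wH^2}-1$ transitions and calls to $\hat c$ combined.*

*Proof.* *Termination.* Count the replacement call at each Poisson point whether or not it is made. A point $s$ then creates $N+1$ calls at level $s$. The resulting tree does not depend on the states visited and contains the actual recursion. A call at level $\lambda$ has children with mean intensity $wH^2\,ds$ on $(0,\lambda)$. By induction, the expected number of calls at depth $n$ is $(wH^2\lambda)^n/n!$, so the expected total is at most $e^{wH^2}$.

Each call draws once from $\rho$. Each point uses $N$ transitions and one call to $\hat c$, which we charge to its $N+1$ children. This proves the cost bounds and termination.

*Correctness.* We have $Q_0=0$ and $\pi_0=\rho$. Differentiating the fixed point equation gives $\partial_\lambda Q_\lambda=-k_\lambda$, where

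$$
k_\lambda(x,a)=E_{\pi_\lambda}\Big[\sum_{i\ge0}\beta^ic(x_i,a_i)\,\Big|\,x_0=x,\ a_0=a\Big].
$$

Suppressing $x$, it follows that

$$
\partial_\lambda\pi_\lambda(a)=-k_\lambda(a)\pi_\lambda(a)+\pi_\lambda(a)\sum_bk_\lambda(b)\pi_\lambda(b). \tag{4}
$$

Suppose first that the recursive calls return exact draws. By (2), a point at $s$ triggers replacement with probability $k_s(a)/(wH)$. The tentative choice is thus a Markov jump process that is redrawn from $\pi_s$ at rate $k_s(a)$. Its law $\mu_s$ solves the linear equation

$$
\partial_s\mu_s(a)=-k_s(a)\mu_s(a)+\pi_s(a)\sum_bk_s(b)\mu_s(b),\qquad\mu_0=\rho .
$$

By (4) and uniqueness, $\mu_s=\pi_s$.

Now replace all calls at depth $n$ by ideal exact draws. Backward induction on depth shows that the modified algorithm is exact. It agrees with the actual algorithm unless depth $n$ is reached, an event of probability at most $(wH^2)^n/n!$. Let $n\to\infty$. ∎

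Next define policy iteration. Set $q_0=0$ and $\rho_n=\sigma(q_n)$, and let $W_n$ and $q_{n+1}$ solve

$$
W_n=L(q_n)+\rho_n\cdot(q_{n+1}-q_n),\qquad q_{n+1}=u+\beta PW_n. \tag{5}
$$

Given $q_n$, this is a linear contraction in $W_n$. Put $g_n=V-W_n$, $\Delta_n=\sup g_n$, and $r_n=L(q_{n+1})-W_n$.

**Lemma 2 (Progress of policy iteration).** *For all $n$, $0\le W_n\le V$, $0\le q_n\le M$, $0\le r_n\le g_n$, and*

$$
\Delta_{n+1}\le\Delta_n-1+e^{-\Delta_n}.
$$

*Consequently $\Delta_n\le H^{-2}$ for $n=\lceil2M\rceil+\lceil\log_2\log_2(2H^2)\rceil$.*

*Proof.* Since $L$ is convex with gradient $\sigma$, (5) gives $W_n\le L(q_{n+1})=L(u+\beta PW_n)$. Iterating the monotone Bellman map yields $W_n\le L(q_{n+1})\le V$, so $0\le r_n\le g_n$. By (5),

$$
W_{n+1}-W_n=r_n+\rho_{n+1}\cdot\beta P(W_{n+1}-W_n),
$$

so $W_n$ increases with $n$. Also $W_0\ge0$, because it is the discounted utility of uniform choice. The range claims follow.

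Write $\rho=\rho_{n+1}$ and $\Delta=\Delta_n$, and define

$$
y=Q-q_{n+1}=\beta Pg_n,\qquad \ell=\log(\rho\cdot e^y)=V-L(q_{n+1})=g_n-r_n. \tag{6}
$$

Then $0\le\ell\le g_n$. Subtracting (5) at $n+1$ from $V$ gives

$$
g_{n+1}=\ell-\rho\cdot y+\rho\cdot\beta Pg_{n+1}. \tag{7}
$$

Let $f(z)=z-e^{-\Delta}(e^z-1)$. On $[0,\Delta]$ this function is concave and nondecreasing, with $f(0)=0$. Hence $f(y)\ge\beta Pf(g_n)$. Since $e^\ell=\rho\cdot e^y$,

$$
f(g_n)\ge f(\ell)=\ell-\rho\cdot y+\rho\cdot f(y)\ge\ell-\rho\cdot y+\rho\cdot\beta Pf(g_n).
$$

Subtract (7) and iterate to obtain $g_{n+1}\le f(g_n)\le f(\Delta)=\Delta-1+e^{-\Delta}$.

Thus $\Delta_n$ falls by at least $1/2$ while it exceeds one, and always $\Delta_{n+1}\le\Delta_n^2/2$. After $\lceil2M\rceil+j$ steps it is at most $2\cdot2^{-2^j}$. ∎

We use the following theorem of Huber (2016). *Given $K>1$ and $\eta\in(0,1)$, there is an algorithm that turns independent flips of a coin with unknown probability $p\le(1-\eta)/K$ into one flip with probability exactly $Kp$, using at most $9.5K/\eta$ flips in expectation.*

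**Lemma 3 (Operations on routines).**

*(i) A routine with values in $[-A,A]$ and mean known to lie in $[-b,b]$ can be turned into one with the same mean and values in $[-2b,2b]$, using $O(1+A^2/b^2)$ expected calls.*

*(ii) Given routines for the coordinates of $q\in\mathbb R^J$ with values in $[-A,A]$, $A\ge1$, one can draw exactly from $\sigma(q)$ with $O(J^3A^3)$ expected calls.*

*(iii) With the same order of calls, there is a routine for $L(q)$ with values in $[-A,A]$.*

*Proof.* (i) Assume $A>2b$, since otherwise there is nothing to do. Let $z$ be the mean, and put $\eta=b/(2A)<1/4$ and $K=1/(1/2+2\eta)>1$. One call gives a coin with $p=1/2+z/(2A)$, and $Kp\le1-K\eta$. Huber's algorithm followed by complementation gives a coin with $p'=1-Kp\in[K\eta,3K\eta]$, using $O(1/\eta)$ calls.

Apply the algorithm again with multiplier $1/(4K\eta)>1$ and slack $1/4$. This uses $O(1/\eta)$ flips of the second coin and gives heads with probability $1/2-z/(4b)$. Return $-2b$ on heads and $2b$ on tails.

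(ii) Let $\bar q_a$ average $\lceil JA^2\rceil$ calls, and set $Y_a=\max_b\bar q_b-\bar q_a\in[0,2A]$. Then $EY_a=z-q_a$, where

$$
z=E\max_b\bar q_b\le\max_bq_b+\Big(\sum_b\mathrm{Var}\,\bar q_b\Big)^{1/2}\le\max_bq_b+1 .
$$

Propose $a$ uniformly. Run a Poisson$(2A)$ number of tests, each of which uses a fresh $Y_a$ and fails with probability $Y_a/(2A)$. Accept if none fails, and otherwise start again. Proposal $a$ is accepted with probability $e^{q_a-z}$. The output therefore has law $\sigma(q)$, and the expected number of proposals is at most $eJ$.

(iii) We have $L(q)=\int_0^1\sigma(sq)\cdot q\,ds$. Draw $s$ uniformly, draw $a\sim\sigma(sq)$ by (ii), and return a fresh call for $q_a$. ∎

## B Proofs of the Upper Bounds and the Limit Theorem

**Proof of Theorem 1.** Apply Lemma 1 with $\rho$ uniform, $c=U-u$, and $w=U$. Then $Q_1=Q-M$, so $\pi_1=\pi$. Draws from $\rho$ need no queries, and $wH^2=MH$. ∎

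**Proof of Theorem 2.** We construct routines $\hat q_n\in[-2M,2M]$ for $q_n$, with costs $s_n$, starting from $\hat q_0=0$.

Given $\hat q_n$, Lemma 3 supplies draws from $\rho_n$ and a routine $\hat L_n\in[-2M,2M]$ for $L(q_n)$. Run a rollout from $x$ under $\rho_n$ and return

$$
\hat W_n(x)=H\{u(x_N,a_N)-\hat q_n(x_N,a_N)+\hat L_n(x_N)\}.
$$

By (2) and (5), this is a routine for $W_n(x)$, and it is bounded by $5HM$. With $x'\sim P(\cdot\mid x,a)$, the variable $u(x,a)+\beta\hat W_n(x')$ has mean $q_{n+1}(x,a)\in[0,M]$. Lemma 3(i) restores the range $[-2M,2M]$ with $O(H^2)$ calls. Hence

$$
1+s_{n+1}\le C(JHM)^3(1+s_n). \tag{8}
$$

Take $n$ as in Lemma 2 and put $\rho=\rho_{n+1}$. The routine $\hat L_{n+1}-\hat W_n$ is bounded by $7HM$ and has mean $r_n\in[0,H^{-2}]$. Lemma 3(i) turns it into $\hat r\in[-2H^{-2},2H^{-2}]$ with $O(H^6M^2)$ calls.

By (6), the function $\tilde Q=r_n+y$ satisfies $\log(\rho\cdot e^{\tilde Q})=g_n$. Therefore

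$$
\tilde Q=r_n+\beta P\log(\rho\cdot e^{\tilde Q}),\qquad \rho e^{\tilde Q}\propto e^Q\ \text{at each state}.
$$

Apply Lemma 1 with $\hat c=2H^{-2}-\hat r$ and $w=4H^{-2}$. Its solution $Q_1$ differs from $\tilde Q$ by a constant, so it draws from $\pi$. It uses at most $2e^4$ basic calls in expectation. Combining this with (8) and $n=O(M+\log\log H)$ proves the theorem. ∎

**Proof of Corollary 1.** Let $V_\lambda$ be the value under utility $\lambda u$. Then $V_0=0$, and $\partial_\lambda V_\lambda$ is the expected discounted sum of $u$ under the optimal policy for $\lambda u$. Draw $\lambda$ uniformly on $[0,1]$, run a rollout from $x$ under that policy, and return $Hu(x_N,a_N)$. By (2), the mean is $V_1(x)$. The second claim is Hoeffding's inequality. ∎

**Proof of Theorem 3.** One copy of (3) uses, in expectation, $2H$ direct queries and $2H-1$ exact draws. A pilot observation uses two draws. This proves the cost bound. The rest follows the averaging argument of Polyak and Juditsky (1992), with constants that may depend on the model.

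*Pilot.* The mean loss at $\theta$ is $E\|\pi_\theta(\cdot\mid x_t)-\pi_{\theta^*}(\cdot\mid x_t)\|^2$ plus a constant. It is continuous and uniquely minimized at $\theta^*$. Hoeffding's inequality and a union bound over the $K$ grid points give $\theta_{T_0}\xrightarrow{p}\theta^*$.

*Containment.* Let $e_t=\theta_t-\theta^*$ and $\bar\psi(\theta)=E\psi(x_t,a_t;\theta)$. Smoothness and the information identity give $\bar\psi(\theta^*+e)=-\mathcal Ie+O(\|e\|^2)$. Choose $r>0$ such that the ball of radius $2r$ about $\theta^*$ lies in $\Theta$ and $e^\top\bar\psi(\theta^*+e)\le-c\|e\|^2$ for $\|e\|\le r$.

Let $\tau$ be the first $t\ge T_0$ with $\|e_t\|>r$. The scores are bounded, so for large $T$ the projection is inactive on $\{t\le\tau\}$. On that event, with $\mathcal F_t$ the natural filtration,

$$
E[\|e_t\|^2\mid\mathcal F_{t-1}]\le(1-2c\gamma_t)\|e_{t-1}\|^2+C\gamma_t^2 .
$$

Consequently $r^2\,\mathbb P(\tau\le T)\le E\|e_{T_0}\|^2+C\sum_{t>T_0}\gamma_t^2\to0$.

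The sequence $v_t=E[\|e_t\|^2\mathbf 1\{\tau>t\}]$ obeys the same recursion. Since $\gamma_{t-1}-\gamma_t=o(\gamma_t^2)$, induction gives

$$
v_t\le C\gamma_t+C\exp\Big(-2c\sum_{T_0<s\le t}\gamma_s\Big). \tag{9}
$$

For $t\ge2T_0$ the exponential is at most $\exp(-c't^{1-\alpha})$. Hence $\sum_tv_t=O(T^{1-\alpha}+T_0)=o(\sqrt T)$.

*Expansion.* Put $\xi_t=\hat\psi_t-\bar\psi(\theta_{t-1})$. On $\{\tau>T\}$,

$$
\mathcal Ie_{t-1}=\xi_t+(e_{t-1}-e_t)/\gamma_t+O(\|e_{t-1}\|^2).
$$

By summation by parts and (9), the middle terms sum to $O_p(T_0^\alpha+T^{\alpha/2})=o_p(\sqrt T)$. Thus

$$
\sqrt T(\bar\theta_T-\theta^*)=\mathcal I^{-1}\frac{\sqrt T}{T-T_0}\sum_{t=T_0+1}^T\xi_t+o_p(1).
$$

The $\xi_t$ are bounded martingale differences. Their conditional variance is $\Omega(\theta_{t-1})+R^{-1}\Lambda(\theta_{t-1})$, where $\Omega(\theta)$ is the variance of the exact score and $\Lambda(\theta)$ is the mean simulation variance. Both are continuous, because $\pi_\theta$ and $\nabla_\theta u_\theta$ are continuous in the supremum norm and rollout lengths are geometric. At $\theta^*$ they equal $\mathcal I$ and $\Lambda$. Since $T^{-1}\sum_t\|e_t\|^2\xrightarrow{p}0$, the martingale central limit theorem gives both limits. ∎

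## C Lower Bounds: Auxiliary Results and Proofs

Consider finite trees with two kinds of inner nodes. At a *choice node*, the two alternatives lead to two children. At a *chance node*, either alternative leads to one of $B$ children, uniformly at random. Inner nodes have zero utility. Leaves are absorbing, with utility $0$ or $U$, so each has a value, or *label*, in $\{0,M\}$. Only the labels are unknown.

The *undiscounted value* is computed from the labels by applying $L$ at choice nodes and averaging at chance nodes. Both operations are nonexpansive. In a tree of depth $d$, the undiscounted and actual root values therefore differ by at most

$$
dM/H. \tag{10}
$$

A *pair* specifies, for each $B$, a tree and two distributions of labels, indexed by a type $b\in\{0,1\}$. We require that under each type the actual and undiscounted root values converge in probability to constants as $B\to\infty$. The *gap* is the undiscounted limit under type 1 minus that under type 0.

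A pair is *$\omega$-opaque* if, for each $B$, there is a randomized responder that answers label queries and may at some point read $b$, with two properties. For either $b$ and every adaptive query strategy:

- the answers have the same law as under type $b$;
- $\mathbb P(b\text{ is read})\le\omega\,E[\text{number of queries}]$.

A single leaf labeled $bM$ is a 1-opaque pair with gap $M$. The next lemma makes a pair more opaque at a controlled loss in its gap. It places a random walk above the tree and hides whether the agent or chance drives the walk.

**Lemma 4 (Gate).** *There is an absolute $c_1\in(0,1)$ with the following property. Take an $\omega$-opaque pair with gap $D\ge0$, and an integer $m\ge64\log M$, where $M\ge2$. Adding $2m+1$ levels gives a $3m^{-1/3}\omega$-opaque pair whose gap can be made at least either of*

$$
\text{(a)}\ \ D-67\log M,\qquad\qquad\text{(b)}\ \ c_1\min(D,1)^2 .
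$$

*Proof.* *Construction.* Use $m$ stages, each a level of chance nodes followed by a level of choice nodes, and then one final level of chance nodes. Call the children of the final level *exits*. Weight the edges of the $m$ stages as follows.

- Under type 0, each edge leaving a chance node carries an independent $N(0,1/m)$ weight.
- Under type 1, each choice node draws an independent $\zeta\sim N(0,1/m)$, and its two edges carry $\zeta$ and $-\zeta$.

All other weights are zero. At exit $e$, let $Y_e$ be the sum of the weights along its path plus an independent $N(0,1)$ variable. Attach an independent copy of the old tree, of type $\mathbf 1\{Y_e>\tau\}$. The threshold $\tau$ is chosen below.

*Opacity.* Under type $b$, $Y$ is centered Gaussian with covariance $K_b\succeq I$. The entries of $K_0$ and $K_1$ agree unless the two paths separate at a choice node, in which case they differ by $2/m$. Put $k=\lfloor m^{1/3}\rfloor$ and $\eta=2k/m$. On any set of at most $k$ exits,

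$$
(1-\eta)K_0\preceq K_b\preceq(1+\eta)K_0 .
$$

Let $f_b$ and $f$ be the centered Gaussian densities on such a set, with covariances $K_b$ and $(1-\eta)K_0$. Comparing exponents and determinants gives

$$
f_b\ge\Big(\frac{1-\eta}{1+\eta}\Big)^{k/2}f\ge(1-\delta)f,\qquad\delta=k\eta\le2m^{-1/3}.
$$

Thus $f$ and $\{f_b-(1-\delta)f\}/\delta$ are both families of probability densities, consistent under marginalization.

Answer requests for $Y_e$ as follows. At the first request, toss a coin. With probability $1-\delta$, answer the first $k$ distinct requests from the conditional laws of $f$, without reading $b$. Otherwise read $b$ and use the second family. After $k$ requests, read $b$ and continue from the true conditional law.

For any deterministic adaptive strategy, the product of successive conditional densities is the joint density on the requested exits. The mixture of the two cases therefore reproduces $f_b$, and

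$$
\mathbb P(b\text{ is read})\le\Big(\delta+\frac1{k+1}\Big)E[\text{requests}]\le3m^{-1/3}E[\text{requests}].
$$

Randomized strategies follow by conditioning.

Now answer label queries with independent copies of the old responder, requesting $Y_e$ only when copy $e$ reads its type. The expected number of requests may be computed with $Y$ drawn in advance. Conditional on $Y$ and on the randomness of the other copies, copy $e$ faces an ordinary adaptive strategy. Summing its opacity bound over $e$ gives $E[\text{requests}]\le\omega E[\text{queries}]$, as required.

*Limit values.* Let $v$ and $v+D$ be the old undiscounted limits, and let $\Phi$ be the standard normal distribution function. Given the path sum $s$ at a chance node, the values of its children are bounded and i.i.d. Backward induction shows that the value after $i$ stages converges in probability to $F_i(s)$, where $F_m(s)=v+D\Phi(s-\tau)$ and

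$$
F_i(s)=\begin{cases}E\,F_{i+1}(s+\zeta)&\text{under type 0},\\[2pt] E\,L\big(F_{i+1}(s+|\zeta|),F_{i+1}(s-|\zeta|)\big)&\text{under type 1}.\end{cases}
$$

The same induction gives convergence of the discounted values.

For $\kappa\in[0,1]$, the entropy formula for $L$ implies $L(y,y')\ge\frac{1+\kappa}2y+\frac{1-\kappa}2y'-\kappa^2$. Let $S=\sum_{i=1}^m\chi_i|\zeta_i|$, where the $\chi_i$ are independent signs with mean $\kappa=\mu/\sqrt m$. Applying the inequality at each stage shows that the new gap is at least

$$
D\{E\Phi(S-\tau)-\Phi(-\tau/\sqrt2)\}-\mu^2. \tag{11}
$$

*Case (a).* Put $t=\sqrt{\log M}$, $\tau=2t$, and $\mu=8t\le\sqrt m$. Then $\Phi(-\tau/\sqrt2)\le1/M$. Since $t^2\le m/64$,

$$
Ee^{-t\chi|\zeta|}\le e^{t^2/(2m)}-\frac{\mu t}{m}\sqrt{2/\pi}\le\exp\Big(\frac{t^2-\mu t}{2m}\Big).
$$

For an independent standard normal $Z$, Markov's inequality gives

$$
1-E\Phi(S-\tau)=\mathbb P(S+Z\le\tau)\le e^{t\tau+t^2-\mu t/2}=1/M .
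$$

As $D\le M$, (11) is at least $D-2-64\log M\ge D-67\log M$.

*Case (b).* Put $\tau=0$ and let $\mu\le1$. With $S'$ the sum of $m-1$ terms,

$$
\partial_\kappa E\Phi(S)=\tfrac m2E\{\Phi(S'+|\zeta|)-\Phi(S'-|\zeta|)\}.
$$

We have $ES'^2\le2$, so $|S'|\le2$ with probability at least $1/2$. Independently, $\sqrt m|\zeta|\in[1/2,1]$ with constant probability. The derivative is therefore at least $c_0\sqrt m$ for an absolute $c_0\in(0,1)$. Hence $E\Phi(S)\ge1/2+c_0\mu$. Choose $\mu=c_0\min(D,1)/2$ in (11), and set $c_1=c_0^2/4$. ∎

**Lemma 5 (Hard pairs).** *Under the conditions of Theorem 4, there is an $\omega$-opaque pair whose actual root values have limits $v_0<v_1$, and such that $D_*=\min\{1,\beta(v_1-v_0)\}$ satisfies*

$$
D_*^2/\omega\ge H^{c'(M/\log M+\log\log H)}
$$

*for an absolute $c'>0$.*

*Proof.* Suppose first that $M\le H^{1/8}$, and put $m=\lfloor H^{1/4}\rfloor$. Start from a single leaf and apply Lemma 4(a) $n_1=\lfloor M/(134\log M)\rfloor$ times. The gap remains at least $M/2\ge1$. Then apply Lemma 4(b) $n_2$ times, where $n_2$ is the largest integer with $c_1^{2^{n_2}}\ge H^{-1/4}$. We have $n_2\asymp\log\log H$, and the final gap is at least $H^{-1/4}$.

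For large $H$, the depth $(n_1+n_2)(2m+1)$ is at most $H^{1/2}$. By (10), discounting changes each root value by at most $H^{-3/8}$. Hence $D_*\ge H^{-1/4}/2$, while $\omega\le H^{-(n_1+n_2)/13}$. The claim follows because $n_2\to\infty$.

Suppose next that $H^{1/8}<M\le H$. Take a binary tree of choice nodes of depth $d=\lfloor M/4\rfloor$. Under type 0 all labels are zero. Under type 1, one uniformly chosen leaf has label $M$. Both root values are deterministic, and (10) gives $v_1-v_0\ge M-d\log2-dM/H\ge M/2$. So $D_*=1$ for large $H$.

The responder chooses the special leaf in advance and reads $b$ only when that leaf is queried. Suppose a deterministic strategy would query $j$ distinct leaves on receiving only zeros. It causes a read with probability $j2^{-d}$, and it makes at least $j/2$ queries in expectation under either type. Thus $\omega=2^{1-d}$ is valid. Since $\log H<8\log M$, the claim follows. ∎

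**Proof of Theorem 4.** Take the pair of Lemma 5 and add an initial state $x$ with the following alternatives.

- Alternative 0 yields zero and leads to an absorbing state of value $v_0$.
- Alternative 1 yields $\theta\in\Theta=[0,U]$. It leads to the root of the tree with probability $D_*/\{\beta(v_1-v_0)\}$, and otherwise to the same absorbing state.

Let $G(z)=1/(1+e^{-z})$. As $B\to\infty$, $\pi_\theta(1\mid x)\to G(\theta+bD_*)$ in probability. Because $U\le1$, the argument lies in $[0,2]$, where $G'>1/10$.

*Part (i).* Set $\theta=0$. For large $B$, the probabilities that an exact sampler returns 1 under the two types differ by at least $D_*/10$. Run the sampler against the responder, with the same randomness under both types. The runs agree unless $b$ is read. Hence its cost, averaged over labels, is at least $D_*/(10\omega)$, and some labeling attains this bound. Lemma 5 completes the proof, on taking $c<c'$ and $H_0$ large.

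*Part (ii).* Take many initial states, each with its own independent tree. Let their types be i.i.d. Bernoulli$(p)$, and let $x_t$ be uniform over the initial states. Compare $(\theta_0,p_0)=(U/2,1/2)$ with $(\theta_1,p_1)$, where $\theta_1=\theta_0+h$ and $p_1$ keeps

$$
(1-p)G(\theta)+pG(\theta+D_*)
$$

unchanged. The bounds on $G'$ give $|p_1-p_0|\le5h/(2D_*)$.

Stop the estimator, with an arbitrary output, if it would exceed $16kT$ queries. By Markov's inequality, this changes its output with probability at most $1/16$.

First consider an idealized experiment in which the $x_t$ are distinct and choices have probabilities exactly $G(\theta+bD_*)$. The data then have the same law under both hypotheses. Given the data, the types are independent. For small $h/D_*$, their conditional probabilities are bounded away from zero and one, and differ across hypotheses by $O(h/D_*)$. Reading one type therefore contributes Kullback–Leibler divergence at most $Ch^2/D_*^2$.

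Answer the estimator's queries with one responder per tree. Conditioning on the types, the data, and the other responders, as in Lemma 4, shows that at most $16kT\omega$ types are read in expectation. By the chain rule, the divergence between the laws of the output is at most $16CkT\omega h^2/D_*^2$.

Choose $h=c_2D_*/\sqrt{\omega kT}$, with $c_2$ small enough that this divergence is at most $1/32$. For large $T$, $h/D_*$ is small and $\theta_1$ is interior. Pinsker's inequality bounds the total variation distance by $1/8$. Under one of the hypotheses, the error is thus at least $h/2$ with probability at least $7/16$.

Finally, take enough initial states that the $x_t$ are distinct with probability at least $31/32$, and let $B\to\infty$. On that event the actual and idealized data can be coupled to agree with probability tending to one. The realized model satisfies Assumptions 1–3, and it has $\mathcal I\ge1/20$ with probability tending to one. Since $7/16-1/16-1/32>1/4$, some such model has $\mathbb P(|\hat\theta-\theta^*|\ge h/2)\ge1/4$. By Lemma 5, $\sqrt T\,h/2\ge\sqrt{\mathcal K/k}$ for $c<c'$ and $H_0$ large. ∎
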